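# Approximation of multivariate functions beyond the half rate by sampling at slightly perturbed rank-1 lattice nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** From samples on a lattice with $M$ nodes, functions of dominating mixed smoothness $\beta$ can be recovered in $L^2(\mathbb T^d)$, $d\ge2$, at best at the rate $M^{-\beta/2}$. This is half of what freely chosen nodes allow. We ask whether perturbing the nodes can help. Each node of a rank-1 lattice may be moved by at most $M^{-a}$, no node is added, and $r(a)$ denotes the best exponent of the worst-case error over all lattices, perturbations and algorithms. For $\beta\ge2$ we prove that $r(a)>\beta/2$ if and only if $a<\beta/2+1/(2\lfloor d/2\rfloor)$. For $\beta>1/2$ we prove that $r(a)=\beta$ if and only if $a\le 1/d$. Between these thresholds the exponent grows in steps: if $2\le n<d$ and $\beta\ge n^3-1$, it equals $n\beta/(n+1)$ on an explicit interval of values of $a$.

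*Keywords and phrases:* rank-1 lattice, perturbed nodes, aliasing, hyperbolic cross, dominating mixed smoothness, sampling recovery

*AMS Mathematics Subject Classification:* 65T40, 42A10, 41A63

## 1 Introduction

Rank-1 lattices reduce multivariate trigonometric approximation to a one-dimensional FFT, at the price of aliasing. Byrenheid, Kämmerer, Ullrich and Volkmer [4] proved that for $d\ge2$ no algorithm using $M$ lattice samples has a worst-case $L^2$ error of smaller order than $M^{-\beta/2}$ for functions of mixed smoothness $\beta$. They also showed that this order is attained up to logarithms. Known lattice-based ways around this bound change the sampling set substantially. They use several lattices [11], a small part of a much larger lattice [3], or many shifted copies of one lattice [5, 8].

Kämmerer, Potts and Volkmer [10] studied sampling at *perturbed* rank-1 lattice nodes. They showed that, for frequencies in $[-N,N]^d$, moving the nodes of a reconstructing lattice by less than $\ln 2/(2\pi dN)$ preserves stability, and that their approximation orders survive. There, as in the work on perturbed equispaced grids [1, 16], the aim is to show that a perturbation does little harm. We reverse the question.

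> *How far must the nodes of a single rank-1 lattice be moved in order to improve its rate of convergence, and what rate does a given perturbation radius buy?*

Let $M^{-r(a)}$ be the best worst-case error, up to factors $M^{o(1)}$, when each node may move by $M^{-a}$. The precise definition is (2.3). For $d\ge 2$ we obtain three results.

* **Two sharp thresholds** (Theorem 6.1). For $\beta\ge2$, the half rate can be beaten exactly when $a<\frac\beta2+\frac1{2\lfloor d/2\rfloor}$. For $\beta>1/2$, the full rate $\beta$ is reached exactly when $a\le\frac1d$.
* **The order of the loss** (Theorem 6.2). If $1<a\le\beta<ad^2$, then $\frac14\sqrt{a\beta}\le\beta-r(a)\le2\sqrt{a\beta}$.
* **A staircase** (Theorem 6.3). If $2\le n<d$ and $\beta\ge n^3-1$, then $r(a)=\frac n{n+1}\beta$ for $\frac{\beta}{n(n+1)}+\frac2d\le a\le\frac\beta{n^2-1}$. If $n$ divides $d$, we also determine $r(a)$ on an explicit part of the slope leading to this step.

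For $a>1$ and large $M$, the radius $M^{-a}$ is below the stability radius of [10] for every $N\le M$. So perturbations that are harmless in the sense of [10] already defeat the lower bound of [4], and for large $\beta$ they recover most of the missing half of the rate.

The mechanism is that a random perturbation reveals finite differences of $f$ at the lattice nodes, and differences of order $m$ separate $m+1$ aliased frequencies. That irregular sampling can suppress aliasing is an old idea in signal processing [14]. The closest method is that of Cai, Dick and Goda [5], who resolve each aliasing class from shifted copies of the lattice, with shifts spread over the whole torus. Here there is one sample per node and the shifts are tiny, so the cost of separating frequencies determines the rate. Our least squares step follows [7, 12]. The auxiliary lattice construction adapts the Wronskian bound of Guruswami and Kopparty [9] and the list decoding argument of Chen and Zhang [6].

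Section 2 fixes the notation. Section 3 proves lower bounds for all lattices and all perturbations. Section 4 constructs lattices with controlled aliasing classes, which Section 5 uses in Algorithm 1. Section 6 combines the two sides, and Section 7 lists what remains open.

## 2 Prerequisite

### 2.1 Function spaces and frequency index sets

Throughout, $d\ge2$ and $\beta>1/2$. We write $\mathrm e(t):=\mathrm e^{2\pi\mathrm it}$, $\langle t\rangle:=\max(1,|t|)$ and $\omega(\mathbf k):=\prod_{s=1}^d\langle k_s\rangle$. The space $\mathcal H^\beta$, called $\mathcal H^{0,\beta,\mathbf 1}(\mathbb T^d)$ in [10], consists of the continuous functions on $\mathbb T^d$ with

$$\|f\|_\beta^2:=\sum_{\mathbf k\in\mathbb Z^d}\omega(\mathbf k)^{2\beta}|\hat f_{\mathbf k}|^2<\infty .$$

The hyperbolic cross $\mathcal I_N:=\{\mathbf k\in\mathbb Z^d:\omega(\mathbf k)\le N\}$ has $\mathcal O(N\log^{d-1}N)$ elements. We denote by $\Pi_N$ the trigonometric polynomials with frequencies in $\mathcal I_N$.

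### 2.2 Perturbed rank-1 lattices and minimal errors

A rank-1 lattice $\Lambda(\mathbf z,M)$ consists of the nodes $\mathbf x_j:=j\mathbf z/M \bmod \mathbf 1$, $j=0,\dots,M-1$. We always require these to be distinct. Its *aliasing classes* are

$$\mathcal C_l:=\{\mathbf k\in\mathbb Z^d:\mathbf k\cdot\mathbf z\equiv l \pmod M\},\qquad l=0,\dots,M-1,$$

and $\mathcal C_0$ is the dual lattice. For $f\in\mathcal H^\beta$ and $\boldsymbol\delta\in\mathbb R^d$, the discrete Parseval identity gives

$$\frac1M\sum_{j=0}^{M-1}|f(\mathbf x_j+\boldsymbol\delta)|^2=\sum_{l=0}^{M-1}\Big|\sum_{\mathbf k\in\mathcal C_l}\hat f_{\mathbf k}\,\mathrm e(\mathbf k\cdot\boldsymbol\delta)\Big|^2. \tag{2.1}$$

An *$\varepsilon$-perturbation* of the lattice is a family $\mathcal Y$ of nodes $\mathbf y_j=\mathbf x_j+\boldsymbol\delta_j$ with $\|\boldsymbol\delta_j\|_\infty\le\varepsilon$. Its minimal error is

$$\operatorname{err}(\mathcal Y):=\inf_A\sup_{\|f\|_\beta\le1}\|f-A(f|_{\mathcal Y})\|_{L^2},$$

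where $A$ ranges over all maps into $L^2$. Since $f$ and $-f$ give the same data when $f$ vanishes on $\mathcal Y$,

$$\operatorname{err}(\mathcal Y)\ge\|f\|_{L^2}/\|f\|_\beta\qquad\text{whenever } f\neq0,\ f|_{\mathcal Y}=0. \tag{2.2}$$

Let $g_M(\varepsilon)$ be the infimum of $\operatorname{err}(\mathcal Y)$ over all $\varepsilon$-perturbations of all rank-1 lattices with at most $M$ nodes. For $a>0$ we define

$$r(a):=\liminf_{M\to\infty}\frac{-\log g_M(M^{-a})}{\log M}. \tag{2.3}$$

All upper bounds on $r(a)$ below also hold for the limit superior. The function $r$ is nonincreasing. Moreover $r(a)\le\beta$, because some nonzero polynomial in $\mathrm e(x_1)$ of degree at most $M$ vanishes at any $M$ given nodes.

## 3 Lower bounds for sampling at perturbed rank-1 lattice nodes

In this section, $c,C>0$ depend only on $d$ and $\beta$. We first turn a polynomial that is small at the nodes into a function that vanishes there.

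**Lemma 3.1.** *Let $\mathcal Y\subset\mathbb T^d$ be finite and $\rho_1,\dots,\rho_d\in(0,1]$. Suppose that any two nodes have distance at least $\rho_s$ in some coordinate $s$. Let $p$ be a trigonometric polynomial with $\|p\|_{L^2}\ge1$ and $|p|\le\kappa\le1/2$ on $\mathcal Y$. Then*

$$\operatorname{err}(\mathcal Y)\ge c\,\big(\|p\|_\beta+\kappa(\rho_1\cdots\rho_d)^{-\beta}\big)^{-1}.$$

*Proof.* Fix $\chi\in C_c^\infty(-\frac12,\frac12)$ with $0\le\chi\le\chi(0)=1$. Let $u$ be the periodization of

$$\sum_{\mathbf y\in\mathcal Y}p(\mathbf y)\prod_{s=1}^d\chi\big((x_s-y_s)/\rho_s\big).$$

The summands have disjoint supports, so $u=p$ on $\mathcal Y$ and $|u|\le\kappa$. With $b:=\lceil\beta\rceil$, the derivatives of $u$ with multi-index in $\{0,b\}^d$ are bounded by $C\kappa(\rho_1\cdots\rho_d)^{-b}$, and hence so is $\|u\|_b$. Hölder's inequality gives

$$\|u\|_\beta\le\|u\|_{L^2}^{1-\beta/b}\|u\|_b^{\beta/b}\le C\kappa(\rho_1\cdots\rho_d)^{-\beta}.$$

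Now apply (2.2) to $p-u$, whose $L^2$ norm is at least $1/2$. ∎

The next theorem extends the lower bound of [4], which is the case $n=1$, $\varepsilon=0$. For $1\le n<d$ we put

$$d_n:=(n+1)\lfloor d/(n+1)\rfloor .$$

Note that $d_n\ge2$ and $d/2<d_n\le d$.

**Theorem 3.2.** *Let $1\le n<d$, let $M$ be sufficiently large, and let $0\le\varepsilon\le1/(4M)$. Then*

$$g_M(\varepsilon)\ge c\,\Big(M^{\beta n/(n+1)}+M^\beta\big(\varepsilon M^{1/d_n}\big)^n\Big)^{-1}.$$

*In particular, for $a>1$,*

$$r(a)\le\beta-\min\Big\{\frac\beta{n+1},\ n\Big(a-\frac1{d_n}\Big)\Big\}. \tag{3.1}$$

*Proof.* Let $\mathcal Y$ be an $\varepsilon$-perturbation of a lattice $\Lambda$ with at most $M$ nodes, and put $H:=M^{1/d_n}$. The box $\{0,\dots,\lfloor H\rfloor\}^{d_n}$ has more than $M$ points. Hence there is $\mathbf h\in\mathcal C_0\setminus\{\mathbf 0\}$, supported in the first $d_n$ coordinates, with $\|\mathbf h\|_\infty\le H$.

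Split these coordinates into blocks $S_0,\dots,S_n$ of equal size. Set $k_s:=-ih_s$ for $s\in S_i$, and $k_s:=0$ for $s>d_n$. For $0\le i\le n$, the frequency $\mathbf k+i\mathbf h$ vanishes on $S_i$, and so

$$\omega(\mathbf k+i\mathbf h)\le(nH)^{d_nn/(n+1)}\le CM^{n/(n+1)}.$$

Thus $p(\mathbf x):=\mathrm e(\mathbf k\cdot\mathbf x)(1-\mathrm e(\mathbf h\cdot\mathbf x))^n$ satisfies $\|p\|_{L^2}\ge1$ and $\|p\|_\beta\le CM^{\beta n/(n+1)}$. Since $\mathbf h\cdot\mathbf x_j\in\mathbb Z$, we have $|p(\mathbf y_j)|\le\kappa:=(2\pi d\varepsilon H)^n$. As $H\le M^{1/2}$, this is at most $1/2$ for large $M$.

It remains to separate the nodes. Let $G_s$ be the subgroup of $\Lambda$ on which the first $s$ coordinates vanish, with $G_0=\Lambda$, and let $M_s:=[G_{s-1}:G_s]$. Then $M_1\cdots M_d\le M$. The $s$-th coordinate maps $G_{s-1}$ onto the subgroup of $\mathbb T$ of order $M_s$. So two lattice nodes have distance at least $1/M_s$ in the first coordinate $s$ in which they differ. After the perturbation, this distance is at least $1/M_s-2\varepsilon\ge1/(2M_s)$. Lemma 3.1 with $\rho_s=1/(2M_s)$ completes the proof. ∎

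Larger perturbations can make nodes collide. The following bound covers them as well.

**Theorem 3.3.** *If $\tau:=a-1/d>0$, then $r(a)\le\beta-\min\{\beta/3,\ \tau/d\}$.*

*Proof.* Let $M$ be large, $\varepsilon=M^{-a}$ and $\gamma:=\tau/(\beta d^2)$. Consider an $\varepsilon$-perturbation $\mathcal Y$ of a lattice with at most $M$ nodes. Let $\mathbf h$ be a nonzero dual vector for which $H:=\|\mathbf h\|_\infty$ is minimal. As above, $H\le M^{1/d}$. Hence every $\mathbf h\cdot\mathbf y_j$ lies within $dM^{-\tau}\le1/8$ of an integer.

Suppose first that $H<M^{1/d-\gamma}$. Fix a nonzero smooth 1-periodic function $\psi$ vanishing on $[-\frac18,\frac18]$. Then $f(\mathbf x):=\psi(\mathbf h\cdot\mathbf x)$ vanishes on $\mathcal Y$ and has the same $L^2$ norm as $\psi$. Since $\omega(i\mathbf h)\le(\langle i\rangle H)^d$, we have $\|f\|_\beta\le CH^{d\beta}\le CM^{\beta-\tau/d}$, and (2.2) applies.

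Now suppose that $H\ge M^{1/d-\gamma}$. By Minkowski's second theorem, $\mathcal C_0$ contains $d$ independent vectors of maximum norm at most $M/H^{d-1}$. Any nonzero element of $\Lambda+\mathbb Z^d$ has a nonzero integer inner product with one of them. So distinct lattice nodes have distance at least $\rho:=M^{-1/d-(d-1)\gamma}/d$ in the maximum norm. Because $(d-1)\gamma<\tau$, the perturbed nodes have distance at least $\rho/2$.

Put $k_s:=-h_s$ for $s\le d/2$ and $k_s:=0$ otherwise. Both $\mathbf k$ and $\mathbf k+\mathbf h$ have weight at most $M^{\lceil d/2\rceil/d}\le M^{2/3}$. We apply Lemma 3.1 to $p(\mathbf x)=\mathrm e(\mathbf k\cdot\mathbf x)(1-\mathrm e(\mathbf h\cdot\mathbf x))$ with $\kappa=2\pi dM^{-\tau}$ and $\rho_s=\rho/2$. Since $\beta d(d-1)\gamma-\tau=-\tau/d$, this gives

$$\operatorname{err}(\mathcal Y)\ge c\,(M^{2\beta/3}+M^{\beta-\tau/d})^{-1}.\qquad∎$$

## 4 Aliasing classes of a special rank-1 lattice

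Our algorithm needs a lattice in which no aliasing class contains many frequencies of small weight. We first prove the analogous statement for polynomials and then transfer it to integers. The use of exponential series for such purposes goes back to Hermite, cf. [2, 13].

Fix $L\in\mathbb N$, $0<\eta<1$ and an integer $\mu\ge5dL^2/\eta$, and put $\mu':=\mu-dL$. For $P\in\mathbb Q[T]$, let $\ell(P):=\deg P+1$, with $\ell(0):=0$. We call $\mathbf K\in\mathbb Q[T]^d$ a *relation* if

$$\sum_{s=1}^dK_s(T)\,\mathrm e^{(s-1)T}\equiv0\pmod{T^\mu}.$$

For a $\mathbb Q$-vector space $V$ of relations and an integer $t\ge0$, put $V_{s,t}:=\{\mathbf K\in V:\ell(K_s)\le t\}$. The first lemma is a Wronskian estimate of the kind used in [9].

**Lemma 4.1.** *If $1\le v:=\dim V\le L$, then $\sum_{s=1}^d\sum_{t\ge0}\operatorname{codim}_VV_{s,t}\ge v\mu'$.*

*Proof.* The Laplace transform $T^i\mathrm e^{\sigma T}\mapsto i!\,(x-\sigma)^{-i-1}$ maps $V$ injectively to a space of rational functions. The image of $\mathbf K$ has a pole of order $\ell(K_s)$ at $s-1$ and no other poles. It is $\mathcal O(x^{-\mu-1})$ at infinity, because $\mathbf K$ is a relation.

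The Wronskian $W$ of a basis of this space is a nonzero rational function. Up to a constant factor it does not depend on the basis, and it vanishes at infinity to order at least $v\mu$. For a basis $\mathbf K^1,\dots,\mathbf K^v$ adapted to the flag $(V_{s,t})_t$ we have

$$\sum_i\ell(K^i_s)=\sum_{t\ge0}\operatorname{codim}_VV_{s,t}.$$

The pole order of $W$ at $s-1$ exceeds this number by at most $\binom v2$. The total pole order of $W$ is at least its order of vanishing at infinity. Since $d\binom v2\le vdL$, the assertion follows. ∎

The first assertion of the next lemma follows the partition argument of [6]. The second is a refinement, which we need for the exact heights of the steps.

**Lemma 4.2.** *Let $1\le n\le L$, and let $\mathbf K^0,\dots,\mathbf K^n\in\mathbb Q[T]^d$ be distinct vectors whose differences are relations. Then*

$$\sum_{i=0}^n\sum_{s=1}^d\ell(K^i_s)\ge n\mu'.$$

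*This remains true if, for one index $s_0$, the term $\ell(K^0_{s_0})$ is replaced by $\ell(K^0_{s_0}-K^1_{s_0})$.*

*Proof.* For a nonempty set $X$ of these vectors, define

$$b_{s,t}(X):=|\{\mathbf K\in X:\ell(K_s)>t\}|,\qquad w_{s,t}(X):=\min\{b_{s,t}(X),|X|-1\}.$$

We show by induction on $|X|$ that

$$\sum_{s,t}w_{s,t}(X)\ge(|X|-1)\mu'. \tag{4.1}$$

This implies the first assertion, since $\sum_tb_{s,t}(X)=\sum_{\mathbf K\in X}\ell(K_s)$. The case $|X|=1$ is trivial.

Let $|X|\ge2$, let $V$ be the span of the differences of elements of $X$, and let $v:=\dim V$. Choose affine spaces $F_0\subset\dots\subset F_v$, where $F_i$ has dimension $i$ and is spanned by elements of $X$. The parts $X_i:=X\cap(F_i\setminus F_{i-1})$, with $F_{-1}:=\emptyset$, are nonempty and partition $X$. Points taken from distinct parts are affinely independent.

Fix $s$ and $t$. Let $E:=\{\mathbf K\in X:\ell(K_s)\le t\}$, and let $c_{s,t}$ be the number of parts disjoint from $E$. Then

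$$b_{s,t}(X)=\sum_{i=0}^vw_{s,t}(X_i)+c_{s,t}. \tag{4.2}$$

Choose a point of $E$ in each of the other $v+1-c_{s,t}$ parts. Their differences lie in $V_{s,t}$, so $\operatorname{codim}_VV_{s,t}\le\min\{c_{s,t},v\}$. Together with $\sum_iw_{s,t}(X_i)\le|X|-1-v$, this gives

$$w_{s,t}(X)\ge\sum_iw_{s,t}(X_i)+\operatorname{codim}_VV_{s,t}.$$

Summing over $s,t$ and applying the induction hypothesis and Lemma 4.1 proves (4.1).

For the second assertion, let $X$ be the whole set. Choose $F_0=\{\mathbf K^0\}$, and let $F_1$ be the line through $\mathbf K^0$ and $\mathbf K^1$. Suppose that $s=s_0$ and

$$\ell(K^0_s-K^1_s)\le t<\ell(K^0_s).$$

Then $F_1$ misses $E$, while $\mathbf K^1-\mathbf K^0\in V_{s,t}$. If $E\ne\emptyset$, this vector is independent of the differences of the chosen points, so $\operatorname{codim}_VV_{s,t}\le c_{s,t}-1$. The same holds if $E=\emptyset$, since then $c_{s,t}=v+1$.

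We now sum (4.2) over all $s,t$, using (4.1) for the parts and Lemma 4.1. Each of these special values of $t$ contributes an extra $1$, which proves the second assertion. ∎

For a prime $q>\mu$ we define

$$M:=q^\mu,\qquad\theta:=\sum_{i=0}^{\mu-1}\frac{q^i}{i!}\bmod M,\qquad\mathbf z:=(1,\theta,\dots,\theta^{d-1})^\top, \tag{4.3}$$

where the factorials are inverted modulo $M$. The functional equation of the exponential series gives $z_s\equiv\sum_{i<\mu}((s-1)q)^i/i!\pmod M$.

**Theorem 4.3.** *Let $q$ be sufficiently large in terms of $d,L,\mu$. If $1\le n\le L$ and $\mathbf k^0,\dots,\mathbf k^n$ are distinct elements of one aliasing class of the lattice (4.3), then*

$$\prod_{i=0}^n\prod_{s=1}^d\langle k^i_s\rangle\ge M^{n-\eta}. \tag{4.4}$$

*This remains true if one factor $\langle k^i_s\rangle$ is replaced by $\langle k^i_s-k^{i'}_s\rangle$ with $i'\ne i$.*

*Proof.* Let $v_1,\dots,v_J$, with $J=d(n+1)$, be the integers that occur in the product. In both versions, the tuple $(\mathbf k^0,\dots,\mathbf k^n)$ is obtained from them by an invertible integer linear map, taken from a finite list. Suppose that $\prod_\alpha\langle v_\alpha\rangle<M^{n-\eta}$.

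Expanding in base $q$, write $v_\alpha=P_\alpha(q)$, where $P_\alpha\in\mathbb Z[T]$ has coefficients of modulus less than $q$ and

$$\ell_\alpha:=\ell(P_\alpha)\le1+\log_q\langle v_\alpha\rangle\le1+L\mu.$$

For $\mathbf U\in\mathbb Q[T]^J$, let $\mathbf K^0(\mathbf U),\dots,\mathbf K^n(\mathbf U)$ be its image under the same linear map. Define the $\mathbb Q[T]$-linear map

$$A(\mathbf U):=\Big(\mu!\sum_{s=1}^d\big(K^i_s(\mathbf U)-K^0_s(\mathbf U)\big)\mathrm e^{(s-1)T}\bmod T^\mu\Big)_{i=1}^n.$$

Write $A(\mathbf P)=\sum_{i<\mu}\mathbf g_iT^i$. The vectors $\mathbf g_i$ are integral, and $\|\mathbf g_i\|_\infty\le Bq$ with $B=B(d,\mu)$. Since the $\mathbf k^i$ lie in one class, $\sum_{i<\mu}\mathbf g_iq^i\equiv\mathbf 0\pmod{q^\mu}$. Hence the carries

$$\mathbf c_i:=q^{-i-1}\sum_{t\le i}\mathbf g_tq^t,\qquad 0\le i<\mu,$$

are integral and bounded by $2B$. With $\mathbf C:=\sum_{i<\mu}\mathbf c_iT^i$, we obtain

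$$A(\mathbf P)\equiv(q-T)\mathbf C\pmod{T^\mu}.$$

Let $\mathcal V:=\{\mathbf U:\ell(U_\alpha)\le\ell_\alpha\text{ for all }\alpha\}$. The triple $(A,\mathcal V,\mathbf C)$ belongs to a finite list that does not depend on $q$. If $\mathbf C\notin A(\mathcal V)$, then $(q-T)\mathbf C$ lies in the vector space $A(\mathcal V)$ for at most one $q$. So for large $q$ we have $\mathbf C=A(\mathbf U)$ with some $\mathbf U\in\mathcal V$.

Put $\tilde{\mathbf P}:=\mathbf P+(T-q)\mathbf U$. Then

$$A(\tilde{\mathbf P})=\mathbf 0,\qquad\tilde P_\alpha(q)=v_\alpha,\qquad\ell(\tilde P_\alpha)\le\ell_\alpha+1.$$

The differences of the vectors $\mathbf K^i(\tilde{\mathbf P})$ are therefore relations. These vectors are distinct, because their values at $q$ are the $\mathbf k^i$. Lemma 4.2 yields

$$\log_q\prod_\alpha\langle v_\alpha\rangle\ge n\mu'-2J\ge n\mu-5dL^2\ge(n-\eta)\mu,$$

a contradiction. ∎

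Put $R:=M^{1-\eta}$. Applying (4.4) to $\mathbf h$ and $\mathbf 0$ gives

$$\omega(\mathbf h)\ge R\qquad\text{for all }\mathbf h\in\mathcal C_0\setminus\{\mathbf 0\}. \tag{4.5}$$

This has the following standard consequence.

**Corollary 4.4.** *Under the assumptions of Theorem 4.3, every aliasing class $\mathcal C$ satisfies, with $C=C(d,\beta)$,*

$$|\mathcal C\cap\mathcal I_R|\le C\log^dM,\qquad\sum_{\mathbf k\in\mathcal C\setminus\mathcal I_R}\omega(\mathbf k)^{-2\beta}\le CR^{-2\beta}\log^dM.$$

*Proof.* By (4.5), an axis-parallel box with fewer than $R$ integer points contains at most one element of $\mathcal C$. For $S\ge R$, the set $\mathcal I_S$ is covered by $\mathcal O(\log^d2S)$ boxes $\prod_s[-2^{b_s},2^{b_s})$ with at most $4^dS$ points each. Repeated halving gives $|\mathcal C\cap\mathcal I_S|\le C(S/R)\log^d2S$. Take $S=R$ for the first bound. For the second, sum over the shells $2^iR<\omega(\mathbf k)\le2^{i+1}R$ and use $\beta>1/2$. ∎

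## 5 Approximate reconstruction by sampling at perturbed rank-1 lattice nodes

Fix $a>0$, an integer $m\ge0$, and numbers $0<\nu<1$ and $0<\eta<1-\nu$. We use the lattice (4.3) with $L=m+2$ and large $q$, and set $N:=M^\nu<R$.

We write $X\preceq Y$ if $X\le CM^{c\eta}Y$, where $c$ depends only on $d,\beta,m$, and $C$ may depend on all the fixed parameters but not on $q$.

### 5.1 Choice of the perturbation

Put

$$\lambda:=\frac{(2^\mu M)^{-a}}{m+1},\qquad\Theta:=\{2^{-i}\lambda:0\le i\le\lceil\log_24M\rceil\}.$$

Let $\Delta$ be the set of all sums of at most $m$ vectors $\vartheta\mathbf e_s$, where $\vartheta\in\Theta$ and $\mathbf e_s$ is a coordinate unit vector. Then $|\Delta|=\mathcal O(\log^mM)$, and $\|\boldsymbol\delta\|_\infty\le(2^\mu M)^{-a}$ for all $\boldsymbol\delta\in\Delta$.

We draw $\boldsymbol\delta_0,\dots,\boldsymbol\delta_{M-1}$ independently and uniformly from $\Delta$, and set $\mathbf y_j:=\mathbf x_j+\boldsymbol\delta_j$. Define the seminorms

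$$\|f\|_{\mathcal Y}^2:=\frac1M\sum_j|f(\mathbf y_j)|^2,\qquad\|f\|_\Delta^2:=\frac1M\sum_j\sum_{\boldsymbol\delta\in\Delta}|f(\mathbf x_j+\boldsymbol\delta)|^2.$$

Clearly $\|f\|_{\mathcal Y}\le\|f\|_\Delta$. On $\Pi_R$, one random shift per node controls all shifts.

**Lemma 5.1.** *With probability tending to one as $q\to\infty$,*

$$\|p\|_\Delta^2\le2|\Delta|\,\|p\|_{\mathcal Y}^2\qquad\text{for all }p\in\Pi_R. \tag{5.1}$$

*Proof.* We use the matrix Chernoff bound [15, Theorem 1.1] in the following form. Let $\mathbf X_j$ be independent positive semidefinite $D\times D$ matrices with $\|\mathbf X_j\|\le B$ and $\mathbb E\sum_j\mathbf X_j=\gamma\mathbf I$. Then the smallest eigenvalue of $\sum_j\mathbf X_j$ is at least $\gamma/2$ with probability at least $1-D\exp(-\gamma/(8B))$.

Let $W$ be the space of arrays $(p(\mathbf x_j+\boldsymbol\delta))_{j,\boldsymbol\delta}$ with $p\in\Pi_R$, and let $D:=\dim W\le|\mathcal I_R|$. Let $\mathbf u_{j,\boldsymbol\delta}$ be the rows of a matrix whose columns form an orthonormal basis of $W$. The numbers $\|\mathbf u_{j,\boldsymbol\delta}\|_2^2$ are the diagonal entries of the orthogonal projection onto $W$. They sum to $D$. They do not depend on $j$, since $W$ is invariant under the cyclic shift of $j$. So each is at most $D/M$.

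Apply the bound to $\mathbf X_j:=\mathbf u_{j,\boldsymbol\delta_j}^{\mathrm H}\mathbf u_{j,\boldsymbol\delta_j}$, with $B=D/M$ and $\gamma=1/|\Delta|$. The failure probability tends to zero, because $M/(D|\Delta|)\ge M^{\eta/2}$ for large $q$. ∎

### 5.2 Separation of aliased frequencies

A *filter* is a function $P(\mathbf k)=\sum_{\boldsymbol\delta\in\Delta}c_{\boldsymbol\delta}\,\mathrm e(\mathbf k\cdot\boldsymbol\delta)$, given together with its coefficients. We put $\|P\|:=\sum_{\boldsymbol\delta}|c_{\boldsymbol\delta}|$. A good filter retains one frequency of a class and damps the others, without having large coefficients.

**Lemma 5.2.** *Put $\tau:=a-1/d$ and $\xi:=(1-\nu)/\lfloor d/2\rfloor$. Assume one of the following conditions.*

* **(A)** $\tau\ge0$, $\ m\tau\le\beta(1-\nu)$, *and* $\ \beta\nu+m\min(\tau,1)\le\beta\big(1-\frac\nu{m+1}\big)$.
* **(B)** $\beta\ge(m+1)^3-1$, $\ ma\le\beta(1-\nu)$, *and* $\ \nu\le\frac{m+1}{m+2}$.
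* **(C)** $m=1$, $\ \beta\ge1$, $\ a-\xi\le\beta(1-\nu)$, *and* $\ \beta\nu\le2(\beta-1)(1-\nu)+\xi$.

*Then for every $\mathbf k^0\in\mathcal I_N$, with aliasing class $\mathcal C$, there is a filter $P=P_{\mathbf k^0}$ such that $P(\mathbf k^0)=1$ and*

$$\|P\|\preceq(M/N)^\beta,\qquad|P(\mathbf k)|\preceq(\omega(\mathbf k)/N)^\beta\quad\text{for }\mathbf k\in(\mathcal C\cap\mathcal I_R)\setminus\{\mathbf k^0\}. \tag{5.2}$$

*Proof.* List the other elements of $\mathcal C\cap\mathcal I_R$ as $\mathbf k^1,\mathbf k^2,\dots$ in nondecreasing order of weight. Factors and conditions that refer to elements beyond the end of this list are omitted. Theorem 4.3 gives $N\omega(\mathbf k^i)^i\ge M^{i-\eta}$, and hence

$$\omega(\mathbf k^i)\succeq M^{1-\nu/i},\qquad1\le i\le m+2. \tag{5.3}$$

Let $\mathbf h^i:=\mathbf k^0-\mathbf k^i$, and let $s$ be a coordinate with $h^i_s\ne0$. Since $|h^i_s|\le2M$, there is a largest $\vartheta\in\Theta$ with $\vartheta|h^i_s|\le1/2$. Define

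$$Q_{i,s}(\mathbf k):=\frac{\mathrm e(\vartheta(k_s-k^i_s))-1}{\mathrm e(\vartheta h^i_s)-1}.$$

Then $Q_{i,s}(\mathbf k^0)=1$ and $Q_{i,s}(\mathbf k^i)=0$. The denominator has modulus at least $4\vartheta|h^i_s|\ge\min(4\lambda|h^i_s|,1)$. Therefore

$$\|Q_{i,s}\|\preceq1+\frac{M^a}{|h^i_s|},\qquad|Q_{i,s}(\mathbf k^l)|\le\frac\pi2\,\frac{|k^l_s-k^i_s|}{|h^i_s|}\le\frac{\pi\,\omega(\mathbf k^l)}{|h^i_s|}\quad\text{for } l>i. \tag{5.4}$$

A product of at most $m$ such factors is a filter, and its norm is at most the product of their norms.

*Case (A).* Take $P:=\prod_{i=1}^mQ_{i,s_i}$, where $|h^i_{s_i}|=\|\mathbf h^i\|_\infty$. By (4.5), this number is at least $R^{1/d}$. So $\|P\|\preceq M^{m\tau}\le(M/N)^\beta$.

The filter vanishes at $\mathbf k^1,\dots,\mathbf k^m$. For $l>m$, the bound $|P|\le\|P\|$ and (5.4) give $|P(\mathbf k^l)|\preceq M^{m\min(\tau,1)}$. By (5.3) with $i=m+1$,

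$$|P(\mathbf k^l)|\,\omega(\mathbf k^l)^{-\beta}\preceq M^{m\min(\tau,1)-\beta(1-\nu/(m+1))}\le N^{-\beta}.$$

*Case (B).* We again take $P:=\prod_{i=1}^mQ_{i,s_i}$, but choose the coordinates to protect $\mathbf k^{m+1}$. Since $\mathbf h^i\neq\mathbf 0$ and $\omega(\mathbf h^i)\ge R\ge\omega(\mathbf k^{m+1})$, there is $s_i$ with $|h^i_{s_i}|\ge\langle k^{m+1}_{s_i}\rangle$. If $\mathbf k^{m+1}$ does not exist, any $s_i$ with $h^i_{s_i}\ne0$ will do. Then $\|P\|\preceq M^{ma}\le(M/N)^\beta$.

For $l\ge m+2$, (5.4) and (5.3) give

$$|P(\mathbf k^l)|\,\omega(\mathbf k^l)^{-\beta}\preceq\omega(\mathbf k^l)^{m-\beta}\preceq M^{-(\beta-m)(1-\nu/(m+2))}\le N^{-\beta}.$$

For $\nu=\frac{m+1}{m+2}$, the last inequality is equivalent to $\beta\ge(m+1)^3-1$. It then also holds for smaller $\nu$.

It remains to treat $\mathbf k^{m+1}$. Let $\sigma$ be the maximum of $1$ and the ratios $\langle k^i_{s_i}\rangle/|h^i_{s_i}|$, $1\le i\le m$. By (5.4) and the choice of $s_i$, we have $|P(\mathbf k^{m+1})|\le(\pi\sigma)^m$.

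Apply Theorem 4.3 to $\mathbf k^0,\dots,\mathbf k^{m+1}$. If $\sigma>1$, replace the factor $\langle k^i_{s_i}\rangle$ at which the maximum is attained by $|h^i_{s_i}|$. This gives

$$N\,\omega(\mathbf k^{m+1})^{m+1}\ge\sigma M^{m+1-\eta}\ge\sigma N^{m+2}M^{-\eta}.$$

Thus $\sigma\preceq(\omega(\mathbf k^{m+1})/N)^{m+1}$. Since $\sigma\ge1$ and $\beta\ge m(m+1)$, we conclude that

$$|P(\mathbf k^{m+1})|\preceq\sigma^{\beta/(m+1)}\preceq(\omega(\mathbf k^{m+1})/N)^\beta.$$

*Case (C).* If $\mathbf k^0$ is the only element of $\mathcal C\cap\mathcal I_N$, take $P:=1$. Otherwise $\mathbf k^1\in\mathcal I_N$. One of $\mathbf k^0,\mathbf k^1$ is at least as large in modulus as the other in at least $\lceil d/2\rceil$ coordinates. Hence

$$R\le\omega(\mathbf h^1)\le2^dN\,\|\mathbf h^1\|_\infty^{\lfloor d/2\rfloor},$$

and so $\|\mathbf h^1\|_\infty\succeq M^\xi$.

Take $P:=Q_{1,s}$ with $|h^1_s|=\|\mathbf h^1\|_\infty$. Then $\|P\|\preceq1+M^{a-\xi}\preceq(M/N)^\beta$. For $l\ge2$, Theorem 4.3 gives $\omega(\mathbf k^l)\succeq M^2/N^2$. By (5.4),

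$$|P(\mathbf k^l)|\,\omega(\mathbf k^l)^{-\beta}\preceq M^{-\xi-2(\beta-1)(1-\nu)}\le N^{-\beta}.\qquad∎$$

### 5.3 The algorithm and its error

---

**Algorithm 1** Reconstruction from a deliberately perturbed rank-1 lattice.

---

**Input:** the lattice (4.3), nodes $\mathbf y_j$ satisfying (5.1), the filters of Lemma 5.2, and the samples $f(\mathbf y_j)$, $j=0,\dots,M-1$.

1. Find $p\in\Pi_R$ minimizing $\|f-p\|_{\mathcal Y}$.
2. For each $\mathbf k^0\in\mathcal I_N$, with aliasing class $\mathcal C$, set $\tilde f_{\mathbf k^0}:=\sum_{\mathbf k\in\mathcal C}P_{\mathbf k^0}(\mathbf k)\,\hat p_{\mathbf k}$.

**Output:** $\tilde Sf(\mathbf x):=\sum_{\mathbf k\in\mathcal I_N}\tilde f_{\mathbf k}\,\mathrm e(\mathbf k\cdot\mathbf x)$.

---

The minimizer $p$ need not be unique. By (5.1), its values at the points $\mathbf x_j+\boldsymbol\delta$ are unique. Step 2 depends only on these values, so $\tilde S$ is a well-defined linear operator.

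**Theorem 5.3.** *Under any of the conditions (A), (B), (C), Algorithm 1 satisfies*

$$\|f-\tilde Sf\|_{L^2}\preceq M^{-\beta\nu}\|f\|_\beta\qquad\text{for all } f\in\mathcal H^\beta.$$

*Consequently, $r(a)\ge\beta\nu$.*

*Proof.* Let $f_R$ be the Fourier partial sum of $f$ over $\mathcal I_R$. By (2.1), the Cauchy–Schwarz inequality and Corollary 4.4,

$$\|f-f_R\|_\Delta\preceq M^{-\beta}\|f\|_\beta.$$

Put $u:=p-f_R\in\Pi_R$. On $\mathcal Y$, the function $u$ is an orthogonal projection of $f-f_R$. So (5.1) gives

$$\|u\|_\Delta\preceq\|u\|_{\mathcal Y}\le\|f-f_R\|_{\mathcal Y}\preceq M^{-\beta}\|f\|_\beta. \tag{5.5}$$

Let $\mathbf k^0\in\mathcal I_N$ have class $\mathcal C$ and filter $P$. Then

$$\tilde f_{\mathbf k^0}-\hat f_{\mathbf k^0}=\sum_{\boldsymbol\delta\in\Delta}c_{\boldsymbol\delta}\sum_{\mathbf k\in\mathcal C}\hat u_{\mathbf k}\,\mathrm e(\mathbf k\cdot\boldsymbol\delta)+\sum_{\mathbf k\in(\mathcal C\cap\mathcal I_R)\setminus\{\mathbf k^0\}}P(\mathbf k)\hat f_{\mathbf k}.$$

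By (5.2) and $|\mathcal C\cap\mathcal I_R|\preceq1$, the squared modulus of this error is

$$\preceq\Big(\frac MN\Big)^{2\beta}\sum_{\boldsymbol\delta\in\Delta}\Big|\sum_{\mathbf k\in\mathcal C}\hat u_{\mathbf k}\,\mathrm e(\mathbf k\cdot\boldsymbol\delta)\Big|^2+N^{-2\beta}\sum_{\mathbf k\in\mathcal C}\omega(\mathbf k)^{2\beta}|\hat f_{\mathbf k}|^2.$$

We sum over $\mathbf k^0\in\mathcal I_N$, where each class occurs $\preceq1$ times. By (2.1) and (5.5), the total is $\preceq N^{-2\beta}\|f\|_\beta^2$. The frequencies outside $\mathcal I_N$ contribute at most $N^{-2\beta}\|f\|_\beta^2$. This proves the error bound.

For any large $\tilde M$, Bertrand's postulate provides a prime $q$ with $M\le\tilde M\le2^\mu M$. The nodes above then form an $\tilde M^{-a}$-perturbation of a lattice with at most $\tilde M$ nodes. Hence $r(a)\ge\beta\nu-c\eta$, and we let $\eta\to0$. ∎

**Remark 5.4.** The FFT structure is retained. After a discrete Fourier transform in $j$, the space $W$ from Lemma 5.1 splits into one subspace of $\mathbb C^\Delta$ per class. Precompute orthonormal bases of these subspaces. In these coordinates, the least squares matrix has condition number at most $\sqrt{2|\Delta|}$ and can be applied with $|\Delta|$ FFTs of length $M$. Conjugate gradient iterations then reach any fixed polynomial accuracy in $M(\log M)^{\mathcal O(m+1)}$ operations in exact arithmetic.

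The filters amplify errors in the data by a factor $\preceq(M/N)^\beta$. The bound of Theorem 5.3 is therefore guaranteed only for samples that are accurate to about $M^{-\beta}\|f\|_\beta$.

## 6 Rates of convergence

We first locate the two thresholds.

**Theorem 6.1.** *Let $d\ge2$.*

1. *For $\beta>1/2$, we have $r(a)=\beta$ if and only if $a\le1/d$.*
2. *For $\beta\ge2$, put $a^*:=\frac\beta2+\frac1{2\lfloor d/2\rfloor}$. Then $r(a)=\beta/2$ for $a\ge a^*$, and $r(a)>\beta/2$ for $a<a^*$.*

*Proof.* 1. For $a=1/d$, condition (A) holds for every $m$ with $\nu=\frac{m+1}{m+2}$. So $r(1/d)=\beta$, and monotonicity covers smaller $a$. Theorem 3.3 gives $r(a)<\beta$ for $a>1/d$.

2. Condition (B) with $m=0$ and $\nu=1/2$ gives $r(a)\ge\beta/2$ for all $a$. Since $a^*>1$, the bound (3.1) with $n=1$ gives $r(a)\le\beta/2$ for $a\ge a^*$.

Now let $a<a^*$. At $\nu=1/2$, the two inequalities of (C) that involve $\nu$ read $a\le a^*$ and $1\le a^*$. Both are strict, so (C) holds for some $\nu>1/2$. ∎

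Next we estimate the distance to the full rate.

**Theorem 6.2.** *Let $d\ge2$ and $\beta>1/2$. For $a\ge1/d$,*

$$r(a)\ge\beta-2\sqrt{\beta(a-1/d)}.$$

*If $1<a\le\beta<ad^2$, then also $r(a)\le\beta-\frac14\sqrt{a\beta}$.*

*Proof.* We may assume that $\tau=a-1/d>0$ and that $\beta\nu:=\beta-2\sqrt{\beta\tau}>0$. Take $m:=\lfloor\sqrt{\beta/\tau}\rfloor$. Both $m\tau$ and $\beta/(m+1)$ are at most $\sqrt{\beta\tau}$, so (A) holds.

For the second bound, take $n:=\lfloor\sqrt{\beta/a}\rfloor$, so that $1\le n<d$. Then

$$\frac\beta{n+1}\ge\frac12\sqrt{a\beta},\qquad n\Big(a-\frac1{d_n}\Big)\ge\frac{na}2\ge\frac14\sqrt{a\beta},$$

and (3.1) applies. ∎

The finer behaviour is described by the function

$$\Phi(a):=\max_{i\in\mathbb N}\ \min\Big\{ia,\ \frac\beta{i+1}\Big\}.$$

**Theorem 6.3.** *Let $n\ge2$ be an integer.*

1. *Let $n<d$ and $\beta\ge n^3-1$. For all $a\ge\frac\beta{n(n+1)}+\frac2d$,*
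$$\beta-\Phi(a)\le r(a)\le\beta-\Phi(a-2/d).$$
*In particular,*
$$r(a)=\frac n{n+1}\,\beta\qquad\text{for}\quad\frac\beta{n(n+1)}+\frac2d\le a\le\frac\beta{n^2-1},$$
*and this interval has positive length.*

2. *If $n$ divides $d$, then*
$$r(a)=\beta-(n-1)\Big(a-\frac1d\Big)\qquad\text{whenever}\quad\frac\beta{n^2-1}+1\le a-\frac1d\le\frac\beta{n(n-1)}.$$

*Proof.* 1. Let $i$ be the smallest positive integer with $ia\ge\beta/(i+1)$. Then $i\le n$ and

$$\Phi(a)=\max\{(i-1)a,\ \beta/(i+1)\}\le\beta/2.$$

So (B) holds with $m=i-1$ and $\beta\nu=\beta-\Phi(a)$, which proves the lower bound.

Since $a-2/d\ge\beta/(n(n+1))>1$, the maximum defining $\Phi(a-2/d)$ is attained at an index $i\le n<d$. The upper bound follows from (3.1) for this index, because $1/d_i<2/d$.

Finally, $\Phi=\beta/(n+1)$ on the interval $[\frac\beta{n(n+1)},\frac\beta{n^2-1}]$. Its length is $\beta/(n^3-n)>1>2/d$.

2. Here $d_{n-1}=d$, so (3.1) with index $n-1$ gives the upper bound. For the lower bound, put $m:=n-1$ and $\beta\nu:=\beta-m(a-1/d)$. Then

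$$0<\beta\nu\le\frac n{n+1}\beta-m,$$

and hence $\beta\nu+m\le\beta(1-\nu/n)$. Thus (A) holds. ∎

The two kinds of intervals have a simple reading.

(I) On a slope, differences of order $n-1$ are only partly visible above the unresolved high frequencies. Enlarging the perturbation improves the rate.

(II) On a step, these differences are fully available. The obstacle is now a class with $n+1$ collinear frequencies, which differences of order below $n$ cannot detect. Enlarging the perturbation gains nothing until differences of order $n$ become visible.

**Example 6.4.** For $d=6$ and $\beta=8$, Theorems 6.1 and 6.3 give the following exact values.

| range of $a$ | $r(a)$ |
|---|---|
| $a\ge 25/6$ | $4$ |
| $23/6\le a\le25/6$ | $49/6-a$ |
| $5/3\le a\le8/3$ | $16/3$ |
| $a\le1/6$ | $8$ |

Moving the nodes by $M^{-8/3}$ raises the exponent from $4$ to $16/3$. A radius that is $M$ times larger gives no further gain.

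## 7 Conclusion

For $\beta\ge2$, the half rate of lattice sampling persists under perturbations up to the radius $M^{-a^*}$, and it can be beaten at every larger polynomial radius. For $\beta>1/2$, the full rate is reached exactly from the radius $M^{-1/d}$ on. Between the two thresholds we determined the steps of height $n\beta/(n+1)$ for $n<d$ and $\beta\ge n^3-1$, and parts of the slopes between them.

We have not determined $r(a)$ for all $a$. The corners of the staircase, its continuation to $n\ge d$, and the steps for smaller smoothness are only enclosed by the bounds of Sections 3 and 5. Our upper error bounds are asymptotic and ignore factors $M^{o(1)}$. We have not estimated how large the lattices (4.3) must be, and we report no numerical tests.
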